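# Centroid Approximation for Bootstrap Ignores Quiet Directions: Exponential Lower Bounds under Unequal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Centroid approximation (Ye & Liu, 2022) replaces i.i.d. bootstrap models by $m$ jointly optimized ones. We show that exact solutions of its objective can report no uncertainty about a parameter until $m$ is exponential in the number of noisier parameters. For a Gaussian target with principal variances $\lambda_a$ in the metric of the objective, all optimal centroids have the same $i$-th coordinate whenever $\log m<\frac12\sum_a\log_+\big(\lambda_a/(38\lambda_i)\big)$. Up to the value of the constant 38, this identifies the first $m$ at which the coordinate is used. With $K$ variances equal to 1 and one equal to any fixed $\sigma^2<1$, the threshold is exponential in $K$, whereas the classical bound is linear.

We also prove a finite-sample version for the multinomial bootstrap of group means under squared loss. It yields $(K+2)$-armed bandits in which, with probability close to one, exponentially many exactly optimized centroids suffer linear regret, while a number of i.i.d. particles independent of $K$ finds the best arm. As a by-product, optimal $m$-point quantizers of Brownian motion span $O(\log m)$ dimensions.

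## 1 Introduction

Bootstrap measures uncertainty by the disagreement among models fitted to resampled data. Every model, or particle, must be stored and evaluated, so only a few can be kept. Ye & Liu (2022) propose to optimize these few particles jointly. They show that their objective is asymptotically a Wasserstein distance to the ideal bootstrap distribution, and they apply the resulting centroids to confidence intervals and to exploration.

The Wasserstein distance adds up errors over all directions, but a decision often depends on one direction. A bandit algorithm, for instance, needs to know whether one particular arm might be better than it looks. This leads to the following question:

*How many centroids are needed before they disagree about a **given** parameter?*

For a Gaussian target we answer this up to an absolute constant factor in the noise level (Theorem 1). Suppose that $K$ coordinates have noise level 1 and one has noise level $\sigma$. The centroids agree exactly on the quiet coordinate for every $m<(\sqrt{38}\,\sigma)^{-K}$. With $K=10$ and $\sigma=0.01$, even $10^{12}$ optimal centroids give it an interval of width zero. The best earlier result known to us, the principal subspace theorem (Tarpey et al., 1995), gives this conclusion for $m\le K+1=11$. The threshold remains exponential in $K$ for every fixed $\sigma<1$ (Theorem 2).

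The effect survives without the Gaussian approximation. For group means, multinomial weights and the original training objective, the disagreement about a sufficiently quiet group is exponentially small in $K$ (Theorem 3). We use this to construct a bandit where $K$ noisy arms, all plainly bad and never played after the warm start, make the centroids abandon the best arm (Theorem 4).

These results concern solutions of the objective under unequal noise. They do not cover unconverged training, or implementations that inject further randomness.

**Notation.** We write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$, with natural logarithms. The Euclidean norm is $\|\cdot\|$ and the coordinate vectors are $e_a$. The letter $C$ denotes an absolute constant that may change between occurrences, while $C_0$ and $C_1$ are fixed absolute constants.

## 2 Background

Let $\mathcal L_w(\theta)=\frac1n\sum_kw_k\,\ell(x_k,\theta)$ be the loss with bootstrap weights $w$, and let $\hat\theta$ minimize the unweighted loss. Centroid approximation solves

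$$\min_{\theta_1,\dots,\theta_m}\ \mathbb E_w\min_{j\le m}\mathcal L_w(\theta_j).\tag{1}$$

The *cell* $A_j$ is the event that centroid $j$ attains the inner minimum, with ties broken by some rule. Its weight is $v_j=\mathbb P(A_j)$. We study two instances of (1). After centering at $\hat\theta$ and rescaling, both take the form

$$\min_{c_1,\dots,c_m}\ \mathbb E\min_{j\le m}F(c_j),\qquad F(c)=\sum_a\Big(\tfrac12Q_ac_a^2-X_ac_a\Big).\tag{2}$$

We write $c_{j,a}$ for coordinate $a$ of centroid $j$.

**Gaussian target.** Let $H$ be the population Hessian and $\Sigma$ the asymptotic covariance of the estimator. In the variable $c=\sqrt n\,H^{1/2}(\theta-\hat\theta)$, the large-sample problem of Ye & Liu is (2) with $Q_a=1$ and $X\sim\mathcal N(0,H^{1/2}\Sigma H^{1/2})$. Equivalently, one minimizes $\mathbb E\min_j\|X-c_j\|^2$. We work in the eigenbasis of this covariance and denote its eigenvalues by $\lambda_a$.

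**Group means.** Each observation consists of a group $a$ and a response $r$, with loss $\frac12(r-\theta_a)^2$. Group $a$ has $N_a$ observations. A multinomial resample of the whole data set contains $W_a\sim\mathrm{Bin}(n,N_a/n)$ draws from that group. Then (1) is exactly (2), with

$$c_a=\sqrt{N_a}(\theta_a-\hat\theta_a),\qquad Q_a=\frac{W_a}{N_a},\qquad X_a=\frac1{\sqrt{N_a}}\sum_{k=1}^{W_a}\xi_{a,k}.\tag{3}$$

Here $\xi_{a,k}$ is uniform on the centered responses of group $a$. These variables are independent of each other and of $W$.

In (3), the variance of $X_a$ is the empirical variance of the responses in group $a$. The sample size $N_a$ has cancelled. The objective therefore gives priority to groups that are noisy, regardless of how well their means are known.

## 3 Method

Optimal centroids are rarely known explicitly, so we use only the fact that they cannot be improved.

**Definition 1 (Settled configuration).** A centroid is a *best response* if it minimizes the objective over its own location while the others stay fixed. A configuration is *settled* if each centroid is a best response or equals $\hat\theta$, that is, $c_j=0$.

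Every global minimizer is settled. We allow the second alternative because the degeneration safeguard of Ye & Liu drives centroids of small weight toward $\hat\theta$.

Suppose that some centroid has a nonzero $i$-th coordinate, and let $c_1$ be the most extreme one in that coordinate. Let $G$ be the increase in the objective when $c_1$ is deleted. For a Gaussian target we estimate $G$ in two ways.

First, deleting $c_1$ is cheap: $G\le2\lambda_iv_1$. This does not depend on the dimension, on $m$, or on how small the nonzero coordinate is. The reason is that the cell can have a nonzero mean in a quiet direction only if it wins by small margins.

Second, $c_1$ could be moved to split the heaviest cell along any coordinate. Since this does not pay, the heaviest cell has width $O(\sqrt{\lambda_i})$ in every coordinate. Such a cell has very small probability, and yet it has probability at least $1/m$.

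**Connection to Reverse Water-filling.** Define

$$R(\tau)=\frac12\sum_a\log_+\frac{\lambda_a}{\tau}.$$

When many independent copies of $X$ are coded together at rate $R(\tau)$, Shannon's solution spends nothing on coordinates of variance below $\tau$ (Cover & Thomas, 2006, Ch. 10). For one copy, this theory only bounds the total error. We show that optimal centroids for one copy ignore such coordinates exactly, once the level $\tau$ is divided by a constant.

**Comparing with the Principal Subspace Theorem.** Optimal centroids of a Gaussian span a leading eigenspace of dimension at most $m-1$ (Tarpey et al., 1995; Luschgy & Pagès, 2002). That argument charges one additional centroid for each noisier coordinate. Ours multiplies the required number of centroids by $\sqrt{\lambda_a/(38\lambda_i)}$ for each coordinate where this factor exceeds one.

## 4 Theory

We begin with the Gaussian target. All proofs are in Appendix A.

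**Assumption 1 (Gaussian target).** $Q_a=1$, and the $X_a\sim\mathcal N(0,\lambda_a)$ are independent, with $\lambda_a>0$ and $\sum_a\lambda_a<\infty$.

The number of coordinates may be infinite, in which case the centroids belong to $\ell^2$.

**Theorem 1.** *Under Assumption 1, fix a coordinate $i$.*

*(a) If $\log m<R(38\lambda_i)$, every settled configuration has $c_{j,i}=0$ for all $j$.*

*(b) For every $\varepsilon\in(0,1)$ there is an $m$ with $\log m\le R(\varepsilon\lambda_i/C)$ for which every global minimizer satisfies $\sum_jv_jc_{j,i}^2\ge(1-\varepsilon)\lambda_i$.*

Let $m_i^*$ be the smallest $m$ for which some global minimizer has a nonzero $i$-th coordinate. Theorem 1 gives

$$R(38\lambda_i)\le\log m_i^*\le R(\lambda_i/C).$$

If $\lambda_1=\dots=\lambda_K=1$ and the only other variance is $\lambda_{K+1}=\sigma^2<1$, this becomes

$$(\sqrt{38}\,\sigma)^{-K}\le m_{K+1}^*\le(C/\sigma)^K.$$

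Part (a) needs more than stationarity, since quantizing coordinate $i$ alone gives a stationary point. It also needs unequal variances, so it says nothing about a correctly specified likelihood, where all $\lambda_a$ equal 1. For global minimizers, however, any fixed gap already forces an exponential threshold.

**Theorem 2.** *Under Assumption 1 with variances $(1,\dots,1,\sigma^2)$ in dimension $K+1$, and for every fixed $\sigma\in(0,1)$,*

$$\liminf_{K\to\infty}\frac{\log m^*_{K+1}}K\ \ge\ \frac13\Big(\log\frac1\sigma-\frac{1-\sigma^2}2\Big)>0.$$

We next turn to the multinomial bootstrap on a fixed data set.

**Assumption 2 (Group means).** In model (3), let $K\ge3$, $\sigma>0$ and $n_0=\lceil K/\sigma^2\rceil$.

1. There are at most $2K$ groups, each with at least $n_0$ responses lying in an interval of length 2.
2. Groups $1,\dots,K$ have empirical variance at least $1/2$.
3. The responses of another group $i$ lie in an interval of length $2\sigma$.

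The group sizes may be arbitrarily unbalanced, as they are in a bandit.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Under Assumption 2, if $m\le(C_0\sigma)^{-(K-2)}$, every settled configuration for (1) satisfies*

$$\max_{j\le m}|\theta_{j,i}-\hat\theta_i|\le m\,(C_0\sigma)^{K-2}.$$

*Moreover, every $\theta_{j,a}$ lies between the smallest and the largest response of group $a$.*

For comparison, the standard error of $\hat\theta_i$ can be as large as $\sigma/\sqrt{N_i}$. The bound holds for every centroid, so changing the weights $v_j$ does not restore the missing spread.

**Infinitely many parameters.** Suppose $\lambda_a\sim\kappa a^{-\beta}$ with $\beta>1$, and let $d(m)$ be the largest dimension spanned by $m$ optimal centroids. Luschgy & Pagès (2014) prove a lower bound of order $\log m$ for this critical dimension and discuss the conjecture $d(m)\sim\frac2\beta\log m$. The only earlier upper bound we know is $m-1$. A Riemann sum gives $R(38\lambda_i)\sim\frac\beta2\,38^{-1/\beta}\,i$, so Theorem 1(a) implies

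$$d(m)\le\big(38^{1/\beta}+o(1)\big)\frac2\beta\log m.$$

This establishes the conjectured order, though not the conjectured constant. Brownian motion in $L^2[0,1]$ is the case $\beta=2$.

## 5 Example: Centroid Approximation in a Bandit

Fix $\varepsilon\in(0,1)$, and set $n_0=\lceil K/\sigma^2\rceil$ and $\Delta=\varepsilon^2\sigma/\sqrt{n_0}$. Consider the following arms, where all signs are independent and fair.

| Arm | Reward |
|---|---|
| $K$ decoys | $-2\pm1$ |
| safe arm | $0$ |
| best arm | $\Delta\pm\sigma$ |

Each arm is first played $n_0$ times. In every later round, a policy selects one of its particles and plays the arm that this particle values most. We compare two policies.

*Centroid sampling* computes, in every round, any settled configuration of (1) for the current data. It selects a centroid by any rule, for example with probabilities $v_j$.

*I.i.d. bootstrap* gives each observation an independent $\mathrm{Poisson}(1)$ weight in each particle and never redraws it. A particle consists of the weighted means of the arms, with the plain mean used when an arm has total weight zero. The particle is selected uniformly. This is an online bootstrap of the kind studied by Eckles & Kaptein (2014).

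**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $K_0$ and $m_0$, depending only on $\varepsilon$, such that the following holds for $K\ge K_0$ and $0<\sigma\le1/(4C_0)$.*

*(a) For every $m\le(2C_0\sigma)^{-(K-4)}$, with probability at least $1-C\varepsilon$, centroid sampling plays the best arm at most $3n_0/\varepsilon^2$ times in total. On this event its pseudo-regret after $T$ rounds is at least $\Delta(T-3n_0/\varepsilon^2)$, for all $T$.*

*(b) With probability at least $1-C\varepsilon$, i.i.d. bootstrap with $m_0$ particles plays only the best arm from some round onward.*

Part (a) covers every $m\le2^{K-4}$. For fixed $\sigma$ and $\varepsilon$, the warm start is $O(K)$ plays per arm and the gap is of order $K^{-1/2}$.

The bandit implementation of Ye & Liu also resamples a training buffer for each centroid and takes finitely many gradient steps. Both steps add randomness that Theorem 4 does not model. The theorem shows that solving their objective exactly does not provide the exploration.

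## 6 Related Work

**Optimal Quantization.** Graf & Luschgy (2000) give the classical theory. Exact Gaussian optimizers are difficult to determine even for few points; Gou & Long (2026) treat three points in the isotropic case. The closest results to Theorem 1 are the principal subspace theorem and the critical dimension bounds cited above. Comparing the cost of deleting a point with the benefit of inserting one is the idea behind the micro–macro inequalities (Graf et al., 2012). Our addition is the dimension-free bound on the deletion cost of an extreme centroid. The discrete version of our argument uses an exchangeable pair in the manner of Stein (1986).

**Randomized Exploration.** Kveton et al. (2019) show that the plain bootstrap can have linear regret after unlucky initial rewards. Our failure has a different cause, since the plain bootstrap succeeds with high probability on the same instance. Phan et al. (2019) show that a small constant inference error in an $\alpha$-divergence can cause linear regret. Here the approximation is an exact optimizer with an exponential budget. For linear bandits in dimension $d$, independently perturbed ensembles of size $O(d\log T)$ match the regret rate of Thompson sampling (Janz et al., 2026). The attraction of the centroids to irrelevant noise resembles the noisy-TV problem of curiosity-driven exploration (Burda et al., 2019).

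## 7 Conclusion

For a Gaussian target, the first budget at which optimal centroids represent a direction follows reverse water-filling, up to a constant factor in the water level. Below that budget they report exactly zero uncertainty. For group means the effect persists in finite samples, and it separates exactly optimized centroids from i.i.d. particles exponentially in a bandit. The sharp constant in the water level remains open.

## References

Borell, C. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

Burda, Y., Edwards, H., Pathak, D., Storkey, A., Darrell, T., and Efros, A. Large-scale study of curiosity-driven learning. *ICLR*, 2019.

Cover, T. and Thomas, J. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

Eckles, D. and Kaptein, M. Thompson sampling with the online bootstrap. arXiv:1410.4009, 2014.

Gou, Y. and Long, C. The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858, 2026.

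Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

Graf, S., Luschgy, H., and Pagès, G. The local quantization behavior of absolutely continuous probabilities. *Annals of Probability*, 40, 2012.

Janz, D., Akhavan, A., and Szepesvári, C. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.

Kveton, B., Szepesvári, C., Vaswani, S., Wen, Z., Ghavamzadeh, M., and Lattimore, T. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. *ICML*, 2019.

Luschgy, H. and Pagès, G. Functional quantization of Gaussian processes. *Journal of Functional Analysis*, 196, 2002.

Luschgy, H. and Pagès, G. Constructive quadratic functional quantization and critical dimension. *Electronic Journal of Probability*, 19, 2014.

Phan, M., Abbasi-Yadkori, Y., and Domke, J. Thompson sampling and approximate inference. *NeurIPS*, 2019.

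Pollard, D. A central limit theorem for $k$-means clustering. *Annals of Probability*, 10, 1982.

Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

Stein, C. *Approximate Computation of Expectations*. IMS, 1986.

Tarpey, T., Li, L., and Flury, B. Principal points and self-consistent points of elliptical distributions. *Annals of Statistics*, 23, 1995.

Ye, M. and Liu, Q. Centroid approximation for bootstrap: Improving particle quality at inference. *ICML*, 2022. arXiv:2110.08720.

## A Proof

### A.1 Best responses

In both models $\mathbb EF(c)=\|c\|^2/2$, so for $m=1$ the only settled configuration is $c_1=0$. For $m\ge2$ define

$$U=\min_{j\ge2}F(c_j)-F(c_1),\qquad G=\mathbb EU_+,\qquad g_{j,a}=X_a-Q_ac_{j,a}.$$

Break ties against centroid 1, so that $A_1=\{U>0\}$. The objective equals $\mathbb E\min_{j\ge2}F(c_j)-G$. Hence $c_1$ is a best response exactly when

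$$G\ge\mathbb E\Big(\min_{j\ge2}F(c_j)-F(c)\Big)_+\quad\text{for all }c.\tag{4}$$

**Lemma 1.** *(i) If $c_j$ is a best response, then $\mathbb E[g_{j,a}\mathbf 1_{A_j}]=0$ for all $a$.*

*If $c_1$ is a best response, then for all $a$:*

*(ii) $4G\,\mathbb E[Q_a\mid A_j]\ge v_j\,\mathbb E\big[|g_{j,a}|\,\big|\,A_j\big]^2$ whenever $v_j>0$;*

*(iii) for $h,t>0$ and $B=\{0<U\le h\}$, we have $\mathbb E[(t|g_{1,a}|-h)\mathbf 1_B]\le t^2\,\mathbb E[Q_a\mathbf 1_{A_1}]$.*

*Proof.* Freezing the cells gives an upper bound on the objective that is exact at the current configuration. So a best response $c_j$ minimizes $c\mapsto\mathbb E[F(c)\mathbf 1_{A_j}]$, which is (i).

For the other parts, note that

$$F(c_j)-F(c_j\pm te_a)=\pm tg_{j,a}-t^2Q_a/2.$$

On $A_j$ we have $\min_{l\ge2}F(c_l)\ge F(c_j)$. Apply (4) to both points $c_j\pm te_a$, restrict to $A_j$, and add. This gives

$$2G\ge\mathbb E\big[(t|g_{j,a}|-t^2Q_a/2)\mathbf 1_{A_j}\big].$$

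Optimizing over $t$ proves (ii).

For (iii), apply (4) to $c_1\pm te_a$ and restrict to $A_1$. For $U>0$ we have $(U+x)_++(U-x)_+=2U+(|x|-U)_+$, so

$$2G\ge2G+\mathbb E[(t|g_{1,a}|-U)_+\mathbf 1_{A_1}]-t^2\,\mathbb E[Q_a\mathbf 1_{A_1}].$$

Restrict the first expectation to $B$. ∎

### A.2 Proof of Theorem 1

**Lemma 2.** *Under Assumption 1, let $c_1$ be a best response with $|c_{1,i}|=\max_j|c_{j,i}|>0$. Then $G\le2\lambda_iv_1$.*

*Proof.* We may assume $v_1>0$ and, by reflection, $b=c_{1,i}>0$. As a function of $X$, the margin $U$ is a minimum of finitely many affine functions with gradients $c_1-c_j$. It is therefore concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $p(h)=\mathbb P(U>h)$ is log-concave in $h$.

Since $c_{1,i}-c_{j,i}\le2b$, we have $U(X+te_i)\le U(X)+2bt$ for $t>0$. A Gaussian change of measure gives

$$p(-2bt)\ge\mathbb P\big(U(X+te_i)>0\big)=\mathbb E\Big[\mathbf 1_{A_1}e^{(tX_i-t^2/2)/\lambda_i}\Big]\ge v_1e^{(tb-t^2/2)/\lambda_i}.$$

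The last step uses Jensen's inequality and $\mathbb E[X_i\mid A_1]=b$, from Lemma 1(i). Since $p(0)=v_1$, log-concavity gives, for $h>0$,

$$\frac{\log p(h)-\log p(0)}h\le\frac{\log p(0)-\log p(-2bt)}{2bt}\le-\frac1{2\lambda_i}+\frac t{4b\lambda_i}.$$

Letting $t\downarrow0$ yields $p(h)\le v_1e^{-h/(2\lambda_i)}$. Now integrate over $h>0$. ∎

**Lemma 3.** *Under Assumption 1, let $\mathbb P(A)>0$, let $c$ be any point, and put $s_a=\mathbb E[|X_a-c_a|\mid A]$. Then*

$$\log\frac1{\mathbb P(A)}\ge\frac12\sum_a\log_+\frac{\pi\lambda_a}{2e^2s_a^2}.$$

*Proof.* The relative entropy of the law of $X$ given $A$, with respect to the law of $X$, is at most $\log(1/\mathbb P(A))$. The reference law is a product, so this relative entropy is at least the sum of the marginal ones. Each of these is nonnegative.

The Laplace law maximizes differential entropy for a given first absolute moment. So $X_a$ given $A$ has entropy at most $\log(2es_a)$, and its relative entropy is at least $\frac12\log(2\pi\lambda_a)-\log(2es_a)$. ∎

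**Part (a).** Suppose some centroid has a nonzero $i$-th coordinate, and label an extreme one $c_1$. It is nonzero, hence a best response. Let $A_j$ be a heaviest cell, so that $v_j\ge\max(v_1,1/m)$. Put $s_a=\mathbb E[|X_a-c_{j,a}|\mid A_j]$. Lemmas 1(ii) and 2 give

$$v_js_a^2\le4G\le8\lambda_iv_1\le8\lambda_iv_j\quad\text{for every }a.$$

Lemma 3 now gives $\log m\ge R(16e^2\lambda_i/\pi)\ge R(38\lambda_i)$, because $16e^2/\pi<38$.

**Part (b).** Let $\mathcal D(m)$ be the minimum of $\mathbb E\min_j\|X-c_j\|^2$. Fix $\tau<\lambda_i$, and put

$$k=\#\{a:\lambda_a>\tau\}\ge1,\qquad D_\tau=\sum_a\min(\lambda_a,\tau).$$

A standard normal variable has an $N$-level quantizer with mean squared error at most $C/N^2$ (Graf & Luschgy, 2000, §6). Use $\lfloor\sqrt{\lambda_a/\tau}\rfloor$ levels in each of the $k$ large coordinates and one level in the others. The product has $m'\le e^{R(\tau)}$ points, and

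$$\mathcal D(m')\le D_\tau+Ck\tau.$$

Conversely, if an $m$-point quantizer has error $D_a$ in coordinate $a$, Shannon's bound states that $\log m\ge\frac12\sum_a\log_+(\lambda_a/D_a)$. The function $D\mapsto D+\tau\log_+(\lambda/D)$ is minimized at $D=\min(\lambda,\tau)$. Therefore

$$\mathcal D(m)\ge D_\tau+2\tau\big(R(\tau)-\log m\big).$$

The two bounds give $\mathcal D(m')-\mathcal D(2^km')\le Ck\tau$. Thus some $m=2^tm'$ with $0\le t<k$ satisfies

$$\mathcal D(m)-\mathcal D(2m)\le C\tau,\qquad\log m\le R(\tau)+k\log2\le R(\tau/4).$$

Take any global minimizer with this $m$, and put $u_j=\mathbb E[|X_i-c_{j,i}|\mid A_j]$. Replacing every $c_j$ by the pair $c_j\pm u_je_i$ lowers the error by at least $\sum_jv_ju_j^2$. This sum is therefore at most $C\tau$.

The cells are convex, so $X_i$ given $A_j$ is log-concave, with mean $c_{j,i}$. A real log-concave variable has $L^2$ norm at most $C$ times its $L^1$ norm (Borell, 1974). Hence

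$$\lambda_i-\sum_jv_jc_{j,i}^2=\sum_jv_j\operatorname{Var}(X_i\mid A_j)\le C\sum_jv_ju_j^2\le C\tau.$$

Choose $\tau$ to be a small enough absolute multiple of $\varepsilon\lambda_i$. ∎

### A.3 Proof of Theorem 2

Take a global minimizer with $m\le\sigma^{-K}$. Write $b_j=c_{j,K+1}$, and suppose that $b=\max_j|b_j|>0$. Put $V=\sum_jv_jb_j^2$ and $r_{jl}=\|c_j-c_l\|$.

**Weights and separation.** By Lemma 3, a heaviest cell has $s_a^2\ge\pi\sigma^2/(2e^2)\ge\sigma^2/5$ for some $a\le K$. Every centroid is a best response. So Lemma 1(ii) shows that the deletion cost of every centroid satisfies $G_j\ge\sigma^2/(20m)$. In particular, the centroids are distinct.

By Lemma 2, an extreme centroid has weight at least $1/(40m)$. By Lemma 1(i), reassigning $A_j$ to $c_l$ costs $v_jr_{jl}^2/2$, which is at least $G_j$. Thus $r_{jl}^{-1}\le\sqrt{10mv_j}/\sigma$. Using $\sum_j\sqrt{v_j}\le\sqrt m$, we obtain

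$$V\ge\frac{b^2}{40m},\qquad\sum_{j<l}\frac1{r_{jl}}\le\frac{2m^2}\sigma.\tag{5}$$

**First and second variations.** Let $\mu_{jl}$ be surface measure on the common face of cells $j$ and $l$, multiplied by the density of $X$ and divided by $r_{jl}$. Denote its mass by $|\mu_{jl}|$. Lemma 1(i) and the divergence theorem give $v_jb_j=\sigma^2\sum_{l\ne j}(b_j-b_l)|\mu_{jl}|$. Hence

$$V=\sigma^2\sum_{j<l}(b_j-b_l)^2|\mu_{jl}|.\tag{6}$$

The second derivative of the objective along displacements $\delta_1,\dots,\delta_m$ is the standard $k$-means Hessian (Pollard, 1982):

$$\sum_jv_j\|\delta_j\|^2-\sum_{j<l}\int\big(\langle x-c_j,\delta_j\rangle-\langle x-c_l,\delta_l\rangle\big)^2\,d\mu_{jl}(x).$$

It is nonnegative at a minimizer. Take $\delta_j=b_je_a$ and sum over $a\le K$. Let a bar denote the first $K$ coordinates. Dropping the pairs with $b_j=b_l$ gives

$$KV\ge\sum_{j<l:\,b_j\ne b_l}(b_j-b_l)^2\int\|\bar x-p_{jl}\|^2\,d\mu_{jl},\qquad p_{jl}=\frac{b_j\bar c_j-b_l\bar c_l}{b_j-b_l}.\tag{7}$$

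**Small balls on a face.** Let $\nu$ be a unit normal of the face. The density of $\langle\nu,X\rangle$ is at most $1/\sigma$. The projection of $\bar X$ onto a $(K-1)$-dimensional subspace orthogonal to $\bar\nu$ is standard normal and independent of $\langle\nu,X\rangle$. Among balls of a given radius, the centered one has the largest Gaussian measure. With $q=\mathbb P\big(\chi^2_{K-1}\le(K+1)\sigma^2\big)$, it follows that

$$\mu_{jl}\big\{\|\bar x-p_{jl}\|^2\le(K+1)\sigma^2\big\}\le\frac q{\sigma r_{jl}}.$$

Insert this in (7), and use (5), (6) and $|b_j-b_l|\le2b$:

$$KV\ge(K+1)V-8(K+1)\,q\,m^2b^2.$$

Together with (5), this yields $m^3\ge1/\big(320(K+1)q\big)$. Chernoff's bound gives

$$\liminf_{K\to\infty}\frac1K\log\frac1q\ge\log\frac1\sigma-\frac{1-\sigma^2}2.$$

The claim follows, since any $m>\sigma^{-K}$ already exceeds the asserted bound. ∎

### A.4 Proof of Theorem 3

The hypothesis on $m$ forces $\sigma\le1/C_0$. By taking $C_0$ large, we may assume that $\sigma$ is below any required absolute constant and that $m\le\sigma^{-K}$. Put $M=\sum_aX_a^2/(2Q_a)$, with $0/0=0$. Then

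$$-M\le F(c)\le M+\sum_aQ_ac_a^2.\tag{8}$$

**Lemma 4.** *Let $\mathbb P(A)=e^{-L}$.*

*(i) $\mathbb E[Q_a\mid A]\le\frac32(1+L/n_0)$. If $L\le n_0/8$, then $\frac12\le\mathbb E[Q_a\mid A]\le2$.*

*(ii) $\mathbb E[M\mid A]\le2K+2L$.*

*(iii) Let $s\ge\sigma$ and let $c$ be any point. If $\mathbb E[|X_a-Q_ac_a|\mid A]\le s$ for all $a\le K$, then $\mathbb P(A)\le(C_1s)^K$, where $C_1\ge1$ is absolute.*

*Proof.* Jensen's inequality gives $\mathbb E[Y\mid A]\le\log\mathbb Ee^Y+L$.

For (i), take $Y=\pm W_a\log2$ and use $\mathbb Ez^{W_a}\le e^{N_a(z-1)}$. We get

$$\frac{1/2-L/N_a}{\log2}\le\mathbb E[Q_a\mid A]\le\frac{1+L/N_a}{\log2}.$$

The same moment bound gives $\mathbb P(Q_a<1/2)\le e^{-n_0/8}$.

For (ii), condition on $W$. The $X_a$ are then independent, and Hoeffding's lemma gives $\mathbb E[e^{tX_a}\mid W]\le e^{t^2Q_a/2}$. Hence $\mathbb E[e^{X_a^2/(4Q_a)}\mid W]\le\sqrt2$ and $\mathbb Ee^{M/2}\le2^K$. Take $Y=M/2$.

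For (iii), condition on $W$ and suppose that $a\le K$ and $Q_a\ge1/2$. Then $X_a$ has variance at least $1/4$. By the Berry–Esseen theorem, its distribution function is within $C/\sqrt{n_0}\le C\sigma$ of the matching normal one. Every interval of length $s$ therefore has probability at most $Cs$. Summing over such intervals gives $\mathbb E[e^{-|X_a-Q_ac_a|/s}\mid W]\le Cs$. By Jensen's inequality and conditional independence,

$$\mathbb P(A)e^{-K}\le\mathbb E\exp\Big(-\frac1s\sum_{a\le K}|X_a-Q_ac_a|\Big)\le(Cs)^K+Ke^{-n_0/8}.$$

For small $\sigma$ the last term is at most $\sigma^K$. ∎

**Step 1: nonzero centroids have large cells.** Let $c_1$ be any nonzero centroid, so that it is a best response. We claim that

$$v_1\ge\frac{\sigma^3}{CKm},\qquad\log\frac1{v_1}\le\frac{n_0}8.\tag{9}$$

Since $\log m\le K\log(1/\sigma)\le n_0/8$, this is clear if $v_1\ge1/m$. Otherwise, a heaviest cell $A_j$ has $j\ne1$.

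For $C_0>C_1$ we have $v_j\ge1/m>(C_1\sigma)^K$. By Lemma 4(iii), $\mathbb E[|g_{j,a}|\mid A_j]>\sigma$ for some $a\le K$. Lemmas 1(ii) and 4(i) then give

$$G\ge\frac{\sigma^2}{8m}.$$

In particular $v_1>0$. Write $L=\log(1/v_1)>\log m$.

If $c_j\ne0$, Lemmas 1(i) and 4(i) give

$$\mathbb E[F(c_j)\mid A_j]=-\tfrac12\sum_a\mathbb E[Q_a\mid A_j]\,c_{j,a}^2\le-\tfrac14\|c_j\|^2.$$

By (8) and Lemma 4(ii), it follows that $\|c_j\|^2\le8(K+\log m)\le n_0$. This also holds if $c_j=0$.

By (8) again, $U\le2M+\sum_aQ_ac_{j,a}^2$. Lemma 4 applied to $A_1$ yields

$$G\le v_1\Big(4K+4L+\tfrac32\|c_j\|^2(1+L/n_0)\Big)\le18v_1(K+L).$$

Thus $e^{-L}(K+L)\ge\sigma^2/(144m)$. Since $K+L\le2Ke^{L/2}$, we get $L\le CK\log(1/\sigma)$. For small $\sigma$ this is at most $n_0/8$. Substituting $K+L\le CK/\sigma$ back proves (9).

By (9) and Lemma 4(i), $\mathbb E[Q_a\mid A_1]\in[\frac12,2]$ for all $a$. Lemma 1(i) now reads

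$$\theta_{1,a}-\hat\theta_a=\frac{\mathbb E\big[\mathbf 1_{A_1}\sum_{k\le W_a}\xi_{a,k}\big]}{\mathbb E[\mathbf 1_{A_1}W_a]}.$$

The right side is a weighted average of centered responses. This proves the last assertion of the theorem for nonzero centroids, and it is immediate for centroids at $\hat\theta$.

**Step 2: spread in the quiet group creates near-ties.** Let $\eta=\max_j|\theta_{j,i}-\hat\theta_i|$ and assume $\eta>0$. After relabeling, and changing the sign of the responses of group $i$ if necessary, $c_{1,i}=\eta\sqrt{N_i}$. Put $h=4\sigma\eta$ and $B=\{0<U\le h\}$.

Fix $k$. Replace $\xi=\xi_{i,k}$ by an independent copy $\xi'$, and let $U'$ be the new margin. The replacement changes $X_i$ by at most $2\sigma/\sqrt{N_i}$. The margin is $2\eta\sqrt{N_i}$-Lipschitz in $X_i$, so $|U-U'|\le h$.

The variable $\xi$ is centered and independent of $(W,U')$. Subtract the zero quantity $\mathbb E[\xi\,\mathbf 1\{k\le W_i,\,U'>0\}]$ and use the exchangeability of $\xi$ and $\xi'$:

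$$\begin{aligned}\mathbb E\big[\xi\,\mathbf 1\{k\le W_i,\,U>0\}\big]&=\mathbb E\big[(\xi-\xi')\,\mathbf 1\{k\le W_i,\ U>0\ge U'\}\big]\\&\le2\sigma\,\mathbb P(\{k\le W_i\}\cap B).\end{aligned}$$

Sum over $k$. By Lemma 1(i), the left side sums to $\eta\,\mathbb E[W_i\mathbf 1_{A_1}]$, which is at least $\eta N_iv_1/2$. Hence

$$\mathbb E[Q_i\mathbf 1_B]\ge\frac{\eta v_1}{4\sigma}.\tag{10}$$

**Step 3: near-ties are rare.** We show that

$$\mathbb E[Q_i\mathbf 1_B]\le2(16C_1\sigma)^K.\tag{11}$$

*Case 1: $\mathbb P(B)<e^{-n_0/8}$.* Since $\mathbb EQ_i^2\le2$, the Cauchy–Schwarz inequality bounds the left side of (11) by $\sqrt2\,e^{-n_0/16}\le2\sigma^K$.

*Case 2: $\mathbb P(B)\ge e^{-n_0/8}$.* Lemma 4(i) gives $\mathbb E[Q_i\mathbf 1_B]\le2\,\mathbb P(B)$. By (10), $\mathbb P(B)\ge hv_1/(32\sigma^2)$. Lemma 1(iii) with $t=h/(8\sigma)$ then gives, for every $a$,

$$\mathbb E\big[|g_{1,a}|\,\big|\,B\big]\le\frac ht+\frac{2tv_1}{\mathbb P(B)}\le16\sigma.$$

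Lemma 4(iii) yields $\mathbb P(B)\le(16C_1\sigma)^K$, which proves (11).

Combining (9), (10) and (11),

$$\eta\le CKm\,\sigma^{-2}(16C_1\sigma)^K\le m\,(C_0\sigma)^{K-2}.$$

The last step holds for a large enough absolute $C_0$, because $K\le3(K-2)$. ∎

### A.5 Proof of Theorem 4

Draw the successive rewards $\Delta+\sigma\zeta_k$ of the best arm in advance. Put $S_N=\sum_{k\le N}\zeta_k$ and $\delta=\Delta/\sigma=\varepsilon^2/\sqrt{n_0}$.

**Part (a).** By Hoeffding's inequality, all decoys have empirical variance at least $1/2$ after the warm start, except with probability $2Ke^{-n_0/4}$. This is at most $\varepsilon$ for $K\ge K_0$. Work on the good event.

Theorem 3 then applies, with the best arm as group $i$. Every centroid values the safe arm at 0 and each decoy at no more than $-1$. So no decoy is played, and by induction Theorem 3 applies in every later round.

For $K\ge K_0$, in every round and for every centroid,

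$$|\theta_{j,i}-\hat\theta_i|\le2^{-(K-4)}C_0^2\sigma^2\le\frac{\varepsilon^2\sigma^2}{\sqrt{2K}}\le\Delta.$$

Suppose the best arm has been played $N\ge n_0$ times and $S_N<-2N\delta$. Its empirical mean is then below $-\Delta$, so every centroid prefers the safe arm. Playing the safe arm does not change this mean. Hence the best arm is never played again.

Let $N_1=n_0+\lceil n_0/\varepsilon^2\rceil\le3n_0/\varepsilon^2$. For $N\le N_1$ we have $2N\delta\le6\sqrt{n_0}$. It therefore suffices that $S_N<-6\sqrt{n_0}$ for some $N\in[n_0,N_1]$.

By the reflection principle, a simple random walk started at 0 stays at or above $-x$ for $t$ steps with probability at most $C(1+x)/\sqrt t$, for $x\ge0$. Conditioning on $S_{n_0}$, the sufficient event fails with probability at most

$$\frac{C\,\big(1+\mathbb E|S_{n_0}|+6\sqrt{n_0}\big)}{\sqrt{N_1-n_0}}\le C\varepsilon.$$

Every other arm has gap at least $\Delta$, which gives the regret bound.

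**Part (b).** Let $w_{j,k}$ be the weight that particle $j$ gives to the $k$-th reward of the best arm, and put

$$T_j(N)=\sum_{k\le N}w_{j,k}(\delta+\zeta_k).$$

Particle $j$ prefers the best arm whenever $T_j(N)>0$. Let $E$ be the event that $\max_jT_j(N)>0$ for all $N\ge n_0$.

On $E$, the best arm is chosen with probability at least $1/m_0$ in every round, so it is almost surely played infinitely often. By the strong law, every $T_j(N)$ is eventually positive, and from then on only the best arm is played. It remains to bound $\mathbb P(E^c)$.

The increments of $T_1$ have mean $\delta$ and variance at most 4. The maximal inequality for the backward martingale $T_1(N)/N$ gives

$$\mathbb P\big(T_1(N)\le0\text{ for some }N\ge\varepsilon^{-5}n_0\big)\le\frac4{\varepsilon^{-5}n_0\delta^2}=4\varepsilon.$$

For smaller $N$, use $T_j(N)\ge\sum_{k\le N}w_{j,k}\zeta_k$. The vectors $(w_{j,k}\zeta_k)_{j\le m_0}$ are i.i.d. and centered, with covariance $I+\mathbf 1\mathbf 1^\top$. By Donsker's theorem, their rescaled partial sums converge to $(B_0+B_j)_{j\le m_0}$, where $B_0,B_1,\dots$ are independent standard Brownian motions.

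The set of paths whose coordinates are all nonpositive at some common time in $[1,\varepsilon^{-5}]$ is closed. Its probability under the limit is at most $\mathbb E(1-p)^{m_0}$, where

$$p=\mathbb P\big(B_0+B_1>0\text{ on }[1,\varepsilon^{-5}]\ \big|\ B_0\big)>0\quad\text{almost surely}.$$

By dominated convergence, we can choose $m_0=m_0(\varepsilon)$ so that this bound is at most $\varepsilon$. By the portmanteau theorem, the corresponding probability for the walks is at most $2\varepsilon$ once $n_0$ exceeds a number depending only on $\varepsilon$. Since $n_0\ge K$, enlarging $K_0$ gives $\mathbb P(E^c)\le6\varepsilon$. ∎
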